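# Planned Creation in Generative Action Sets: Regret below $T^{d/(d+2)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the create-to-reuse model of Xu, Jain, Wilder and Singh, a learner sees i.i.d. contexts in $\mathbb R^d$. It either buys a new action for the current context or reuses an old one at an unknown quadratic loss. The best known regret bound is $O((dT)^{\frac d{d+2}}+d\sqrt{T\log T})$, and its exponent has been regarded as optimal. We give one algorithm with three stronger guarantees. Its regret is always $O(T^{\frac d{d+2}})$, with a constant independent of $d$. On every fixed instance it is $o(T^{\frac d{d+2}})$. If the loss is nondegenerate and the context density is bounded below on a convex support, the exponent drops in every dimension, and for $d\ge5$ the regret is $O\big(T^{\frac d{d+2}-\frac4{(d+2)^2}}\big)$. We prove matching lower bounds for the first guarantee and, when $d\ge5$, for the third.

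## 1 Introduction

An agent that can generate its own actions must decide where to put them as well as how many to buy. Getting the number right gives a cost within a constant factor of the optimum. Removing that factor requires good placement.

**Example 1.1 (A library of answers).** A help desk pays an expert for each answer it stores. An answer to a typical question serves many later users well, while an answer to an unusual one serves them poorly. The desk may do better to improvise until a typical question arrives.

**Example 1.2 (Waiting for a midpoint).** Suppose most contexts are split evenly between $z+v$ and $z-v$. An action created at either point has mean squared mismatch $2\|v\|^2$ on them. An action created at $z$ halves this, but it can be created only when $z$ arrives.

**Problem Formulation (preview).** In each of $T$ rounds the learner either pays $c$ to store the current context as a key, or pays a squared distance to a stored key. Regret is measured against the best sequence of decisions in hindsight. Xu et al. (2025, Theorem 5.4) bound it by $O((dT)^{\frac d{d+2}}+d\sqrt{T\log T})$. Their argument bounds the learner's whole cost, so it gains nothing from subtracting the optimum.

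**Summary of Contributions.**

1. **Worst case.** The minimax regret is $\Theta(T^{\frac d{d+2}})$, with constants independent of $d$.
2. **Every fixed instance.** With no additional assumption, the regret is $o(T^{\frac d{d+2}})$. Any positive order of $L^1$ smoothness of the density gives a polynomial saving.
3. **A smaller optimal exponent.** On regular instances (Definition 5.3) with $d\ge5$, the minimax regret is $\Theta\big(T^{\frac d{d+2}-\frac4{(d+2)^2}}\big)$. For $d\le4$ we also lower the exponent, but our bounds do not match.

**Technical Novelty.** The algorithm plans a nearly optimal library and then waits for contexts close to the planned sites. A reflection argument shows that missing a site has only a second-order cost. For the lower bound, a dual certificate splits the cost of any online algorithm into optimal stopping problems, in each of which hindsight has a strict advantage.

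**Paper Organization.** Section 2 reviews earlier work. Sections 3 and 4 give the model and the algorithm, Section 5 states the theorems, and Section 6 lists what remains open. Full proofs are in Appendix A.

## 2 Related Works

**Generative Action Sets.** Xu et al. (2025) introduced the model, and their bound is the best we know of. They also state an $\Omega(T^{\frac d{d+2}})$ lower bound (their Theorem 5.5). Its proof combines a quantization bound and a competitive-ratio bound that concern different instances. Our results show that the statement holds if the instance may depend on $T$. For learners that know $T$, it fails on every fixed instance.

**Online Facility Location.** With a known metric, the problem is a squared-distance version of online facility location (Meyerson, 2001). For general metrics in random order, Kaplan et al. (2023) prove that the optimal competitive ratio lies between 2 and 3. Huang and Jiang (2026) obtain 2.42 using a threshold that grows linearly in time, as ours does. A fixed ratio above one cannot give regret of smaller order than the optimum.

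**Quantization and Sequential Clustering.** The order of the optimal cost, and the fact that singular measures do not contribute to it, are classical (Graf and Luschgy, 2000). Our deviation lemma is of the kind used in empirical quantizer design (Bartlett et al., 1998). Computing centers on a prefix and then selecting nearby arrivals is an idea of Hess and Sabato (2020), whose objective does not charge for waiting. Our fallback rule is the usual online covering rule, as in Hazan and Megiddo (2007).

**Optimal Stopping.** Samuel-Cahn (1992) compares a prophet with an online player when each observation has a cost. Our lower bounds embed such problems. The sharper one uses the facility location dual, as in Jain and Vazirani (2001).

## 3 Problem Setup

Write $\|v\|_H^2=v^\top Hv$. Let $B(x,r)$ be the closed Euclidean ball, and let $\mathbb B=B(0,1)$. We identify each action with the context for which it was created, called its *key*.

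> Start with the library $S_1=\emptyset$. In round $t=1,\dots,T$, the learner sees $x_t$ and does one of the following.
>
> - **Create:** pay $c>0$ and set $S_{t+1}=S_t\cup\{x_t\}$.
> - **Reuse:** choose $f_t\in S_t$, receive the loss $l_t=\|x_t-f_t\|_W^2+N_t$, and set $S_{t+1}=S_t$.

**Assumption 3.1 (Quadratic loss).** The matrix $W$ is unknown and satisfies $0\preceq W\preceq I$.

The upper bound on $W$ fixes the unit of loss; the confidence radius of Xu et al. likewise uses the norm of $W$. Their algorithm starts with one seed key. Ours can ignore such a key, which adds at most $c$ to the upper bounds.

## 4 Algorithm

The learner knows $T,d,c$ and the noise level $\sigma$. Set
$$\delta=T^{-\frac1{d+2}},\qquad K=T^{\frac d{d+2}},\qquad \theta=\max\Big\{\delta^{\frac4{d+2}},\delta^{\frac{2d}{3d+2}}\Big\},\qquad L=\theta^{-1/2},$$
$$m_0=\lceil K^{2/3}\rceil,\qquad m=\lceil\theta^{\frac{d+2}d}T\rceil,\qquad t_0=1+m_0+m.$$
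Here $K$ is the natural number of keys, $\delta$ is their spacing, and $\theta$ is the target relative error. For a matrix $H$, a measure $Q$ and a finite set $S$, define
$$g_{H,S}(x)=\min\Big\{L\delta^2,\ \min_{s\in S}\|x-s\|_H^2\Big\},\qquad F_{H,Q}(S)=c|S|+T\int g_{H,S}\,dQ.$$
Let $F^*_{H,Q}$ be the minimum of $F_{H,Q}$ over finite $S\subset\mathbb R^d$.

> **Fallback.** On its $j$-th call, reuse the Euclidean-nearest key in the library if it is within $4j^{-1/(d+2)}$ of $x_t$. Otherwise create.
>
> **Algorithm 1 (Plan-and-Fill).** If $T<T_0(d,c)$, a threshold fixed in Appendix A.2, call Fallback in every round. Otherwise run three stages.
>
> **Stage 1: learn the loss.** Create $x_1$ and reuse it for $m_0$ rounds. For these rounds let $\phi_t=(x_t-x_1)(x_t-x_1)^\top$. On symmetric matrices define the operator $\Sigma(A)=A+\sum_t\langle\phi_t,A\rangle\phi_t$. Put
> $$\bar W=\Sigma^{-1}\Big(\sum_tl_t\phi_t\Big),\qquad\eta=\frac{d\big(1+\sigma\sqrt{2\log(2d^2T)}\big)}{\sqrt{\lambda_{\min}(\Sigma)}}.$$
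> Set $H=\bar W+\eta I$ if $0\preceq\bar W+\eta I\preceq2I$, and $H=I$ otherwise.
>
> **Stage 2: plan.** Call Fallback for $m$ rounds, and let $P_m$ be the empirical law of these contexts. Choose a minimizer $\hat S$ of $F_{H,P_m}$ inside their convex hull. Its points are the *sites*, all initially unfilled. The *cell* $C_s$ consists of the $x$ whose $H$-nearest site is $s$ and for which $\|x-s\|_H^2\le L\delta^2$. Ties are broken in a fixed order.
>
> **Stage 3: fill.** In round $t=t_0+u$, apply the first rule that fits.
>
> 1. If some unfilled site $s$ has $\|x_t-s\|_H^2\le(\theta+u/T)\delta^2$, create. Mark every such site as filled, with key $y_s=x_t$.
> 2. If $x_t\in C_s$ for a filled site $s$, reuse $y_s$.
> 3. Call Fallback.

**Computational Complexity.** Stage 2 solves one offline facility location problem exactly, and we do not claim that this takes polynomial time. The other steps are ridge regression and nearest-neighbor searches.

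## 5 Theoretical Analysis

### 5.1 Definitions and Assumptions

**Definition 5.1 (Regret).** Let $ALG$ be the learner's total creation cost plus the sum of $\|x_t-f_t\|_W^2$ over its reuse rounds. Let $OPT_h$ be the least such cost for a player who knows $W$ and all the contexts in advance. Define
$$REG=\mathbb E[ALG-OPT_h],\qquad OPT_o=\min_{S\subset\mathbb R^d}\Big\{c|S|+\sum_t\min_{s\in S}\|x_t-s\|_W^2\Big\}\le OPT_h.$$

Xu et al. define $ALG$ using the nearest stored key, which can only make it smaller. All our bounds hold under both conventions.

**Assumption 5.2 (Contexts and noise).** We have $d\ge2$, and the contexts are i.i.d. from an unknown law $P$ on $\mathbb B$. The noises are i.i.d., centered, $\sigma$-subGaussian and independent of the contexts.

**Definition 5.3 (Regular instance).** The pair $(P,W)$ is *$b$-regular* if $W\succeq bI$ and there is a compact convex $\mathcal X\subseteq\mathbb B$ with $P(\mathcal X)=1$, $\mathrm{vol}(\mathcal X)\ge b$, and $P(A)\ge b\,\mathrm{vol}(A)$ for all Borel $A\subseteq\mathcal X$.

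Regularity requires no smoothness and allows atoms. The learner knows neither $b$ nor $\mathcal X$.

### 5.2 Regret Bounds

**Theorem 5.4 (Regret upper bounds).** Under Assumptions 3.1 and 5.2, Algorithm 1 satisfies the following, even with $OPT_o$ in place of $OPT_h$.

**(a)** For all $d,T,P,W$, we have $REG\le(2c+69)\,T^{\frac d{d+2}}$.

**(b)** For every fixed $(P,W)$, we have $REG=o(T^{\frac d{d+2}})$ as $T\to\infty$. Moreover:

- If $W\succ0$ and $P$ is not purely singular, then $\mathbb E[ALG]/\mathbb E[OPT_o]\to1$.
- If $P$ has a density $p$ with $\int_{\mathbb R^d}|p(x+h)-p(x)|\,dx=O(\|h\|^\gamma)$ for some $\gamma>0$, then $REG=O(T^{\frac d{d+2}-\varepsilon})$ for some $\varepsilon=\varepsilon(d,\gamma)>0$.

**(c)** Uniformly over $b$-regular instances, with constants depending on $d,c,\sigma,b$,
$$REG=\begin{cases}O\Big(T^{\frac d{d+2}-\frac4{(d+2)^2}}\Big),&d\ge5,\\[4pt] O\Big(T^{\frac d{d+2}-\frac{2d}{(d+2)(3d+2)}}\sqrt{\log T}\Big),&d=2,3,4.\end{cases}$$

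*Proof sketch.*

1. The first two stages cost $O(\theta K)$ and produce a nearly optimal plan (Lemmas A.1–A.3).
2. Moving the sites by $\sqrt\theta\,\delta$ at most doubles the plan's suboptimality and adds $O(\theta K)$ (Lemma A.4).
3. On a regular instance, a site is filled after $O(K\theta^{-d/2})=O(\theta T)$ rounds on average. Meanwhile its contexts use other keys, at total cost $O(\theta K)$ (Lemma A.5).
4. On an arbitrary fixed instance, all but $o(1)$ of the mass lies in cells that are filled within $o(T)$ rounds.

Part (a) is elementary, and Fallback alone attains it. The planning is needed for (b) and (c).

**Theorem 5.5 (Regret lower bounds).** The following hold even for algorithms that know $P$, $W$ and $T$.

**(a)** There are $\kappa_1,T_1>0$, depending only on $c$, such that for all $d\ge2$ and $T\ge T_1$ some instance forces $REG\ge\kappa_1T^{\frac d{d+2}}$.

**(b)** For each $d\ge2$ there are $b,\kappa_2,T_2>0$, depending only on $d$ and $c$, such that for all $T\ge T_2$ some $b$-regular instance forces $REG\ge\kappa_2T^{\frac d{d+2}-\frac4{(d+2)^2}}$.

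Thus Theorem 5.4(a) is tight. Theorem 5.4(c) is tight for $d\ge5$ and every sufficiently small $b$.

## 6 Discussions

**Low Dimensions.** On regular instances, the exponents of $T$ compare as follows.

| $d$ | Xu et al. | Theorem 5.4(c) | Theorem 5.5(b) |
|---|---|---|---|
| 2 | 1/2 | 3/8 | 1/4 |
| 3 | 3/5 | 27/55 | 11/25 |
| 4 | 2/3 | 4/7 | 5/9 |
| 5 | 5/7 | 31/49 | 31/49 |

For $d\le4$, our upper bound is set by the cost of learning $P$. We have not determined the optimal exponent in these three dimensions.

**Horizon and Computation.** The plan is tailored to $T$, whereas the algorithm of Xu et al. uses $T$ only inside a logarithm. We leave open whether our rates can be reached without knowing $T$, or in polynomial time.

## 7 Conclusion

Regret of order $T^{d/(d+2)}$ is unavoidable only on instances that change with the horizon. On regular instances with $d\ge5$, the optimal regret is set by the wait for well-placed contexts. Not knowing $P$ and $W$ then costs only a constant factor in the minimax regret.

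# Appendix

## A Proof Details

Unless it is fixed explicitly, $\kappa$ denotes a positive constant that may change from line to line. The parameters satisfy $K=T\delta^2=\delta^{-d}$ and
$$\delta^2\le\theta^{\frac{d+2}2},\quad \frac Km\le\theta^2,\quad m^{\frac d{d+2}}\le2\theta K,\quad m\le2\theta T,\quad K^{-1/3}\sqrt{\log T}=o(\theta).\tag{1}$$

### A.1 Five Lemmas

**Lemma A.1 (Covering).**

(i) The first $J$ calls of Fallback cost at most $(c+32)J^{d/(d+2)}$.

(ii) Let $0\preceq H\preceq2I$, and let $Q$ be a measure on $\mathbb B$ of mass at most one. Then $F^*_{H,Q}\le(c+32)K$. The minimum is attained by at most $k_{\max}=(1+32/c)K$ points of the convex hull of the support of $Q$.

*Proof.* By comparing volumes, a subset of $\mathbb B$ with pairwise distances above $r\in(0,4]$ has at most $(4/r)^d$ points. So Fallback creates at most $J^{d/(d+2)}$ keys. Its reuse cost is at most $16\sum_{j\le J}j^{-2/(d+2)}\le32J^{d/(d+2)}$.

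For (ii), evaluate $F_{H,Q}$ at a maximal $4\delta$-separated subset of $\mathbb B$. Projecting a point onto the convex hull in the $H$-seminorm increases none of its distances to the support. Compactness then gives a minimizer. ∎

**Lemma A.2 (Learning the loss).** With probability at least $1-1/T$, we have $W\preceq H\preceq2I$. If $P$ is not purely singular and $T$ is large, then with probability at least $1-2/T$ we also have $H\preceq W+2\theta I$. The threshold on $T$ is uniform over $b$-regular instances.

*Proof.* We have $\bar W-W=\Sigma^{-1}(\sum_tN_t\phi_t-W)$. Condition on the contexts. In an eigenbasis of $\Sigma$, each of the at most $d^2$ coordinates of the noise term is $\sigma\lambda_{\min}(\Sigma)^{-1/2}$-subGaussian. Also $\|W\|_F\le\sqrt d$ and $\lambda_{\min}(\Sigma)\ge1$. A union bound gives $\|\bar W-W\|_F\le\eta$ with probability at least $1-1/T$. This proves the first claim. It also gives $H\preceq W+2\eta I$ whenever $\eta\le1/2$.

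A nonzero polynomial vanishes only on a null set. So if $P$ is not purely singular, compactness gives
$$\nu:=\min_{y\in\mathbb B,\ A=A^\top,\ \|A\|_F=1}\int\big((x-y)^\top A(x-y)\big)^2dP(x)>0.$$
For a regular instance, $\mathcal X$ contains a ball whose radius depends only on $d$ and $b$. Minimizing also over the center of that ball gives $\nu\ge\nu(d,b)>0$.

Given $x_1$, Hoeffding's inequality for the entries of $\Sigma$ shows that $\lambda_{\min}(\Sigma)\ge\nu m_0/2$ with probability at least $1-1/T$ for large $T$. Then $\eta=O(K^{-1/3}\sqrt{\log T})=o(\theta)$. ∎

**Lemma A.3 (Uniform deviation).** Fix $0\preceq H\preceq2I$ and $\Lambda\ge1$, and write $F^\Lambda$ for $F$ with $\Lambda$ in place of $L$. Let $P_n$ be the empirical law of $n$ samples, where $m\le n\le T$. With probability at least $1-1/T$, every $S\subset\mathbb B$ with $|S|\le k_{\max}$ satisfies
$$|F^\Lambda_{H,P_n}(S)-F^\Lambda_{H,P}(S)|\le\mathrm{Dev}(\Lambda):=C_{d,c}\,\Lambda K\sqrt{K\log T/m}.$$

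*Proof.* The terms $c|S|$ cancel. Round $S$ to a $1/T$-net of $\mathbb B$ with at most $(4T)^d$ points. This changes the integrand by at most $8/T$ and leaves $\exp(O(K\log T))$ possible sets. The integrand lies in $[0,\Lambda\delta^2]$, so Hoeffding's inequality and a union bound apply. The rounding error of at most 16 is absorbed because $K\sqrt{K/m}\ge1$. ∎

By (1), $\mathrm{Dev}(L)=O(K\sqrt{\theta\log T})$. Let $P_T$ be the empirical law of all the contexts. Since $OPT_o\ge F^*_{W,P_T}$, Lemmas A.1 and A.3 give
$$\mathbb E[OPT_o]\ge F^*_{W,P}-\mathrm{Dev}(L)-O(1).\tag{2}$$

Write $F=F_{H,P}$, $F^*=F^*_{H,P}$ and $\Delta=F(\hat S)-F^*$. Let $e_s=\|y_s-s\|_H^2$ if $s$ is ever filled, and $e_s=0$ otherwise. Put
$$D=T\sum_sP(C_s)e_s.$$
Let $C_\varnothing$ be the set of points that lie in no cell.

**Lemma A.4 (Reflection).** Condition on the first two stages, and suppose $W\preceq H$. The expected cost of rules 1 and 2 is at most $F^*+2\Delta+2\mathbb E[D]$.

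*Proof.* For displacements $v=(v_s)_{s\in\hat S}$, let
$$G(v)=c|\hat S|+T\sum_s\int_{C_s}\|x-s-v_s\|_H^2\,dP+TL\delta^2P(C_\varnothing).$$
Then $G(0)=F^*+\Delta$ and $G(-v)\ge F(\{s-v_s\})\ge F^*$. The parallelogram identity gives
$$G(v)=2G(0)-G(-v)+2T\sum_sP(C_s)\|v_s\|_H^2\le F^*+2\Delta+2T\sum_sP(C_s)\|v_s\|_H^2.$$
Before round $t$, take $v_s=y_s-s$ for filled sites and $v_s=0$ for the others. Given the past, the expected cost of rule 2 in that round is at most
$$\frac{G(v)-c|\hat S|}T\le\frac{F^*+2\Delta+2D-c|\hat S|}T.$$
These quantities are nonnegative, and there are at most $T$ rounds. Rule 1 costs at most $c|\hat S|$ in total. ∎

Let $Z$ be the total cost of Fallback. Let $\mathcal G$ be any event determined by the first two stages on which $W\preceq H$. Every round costs at most $c+4$, so
$$\mathbb E[ALG]\le\mathbb E\big[\mathbf 1_{\mathcal G}(F^*+2\Delta+2D+Z)\big]+c+4m_0+(c+4)T\Pr(\mathcal G^c).\tag{3}$$

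Extend the context sequence beyond $T$. Let $\tau_s$ be the first $u\ge1$ with $\|x_{t_0+u}-s\|_H^2\le(\theta+u/T)\delta^2$. Site $s$ is filled at step $\tau_s$ of Stage 3 if that step is within the horizon. Hence
$$e_s\le\delta^2\min\{2,\ \theta+\tau_s/T\}.\tag{4}$$

**Lemma A.5 (Cost of waiting).** Let $a>0$ and $0<r_0\le r_1$. Suppose random variables $X_u\in[0,r_1]$ satisfy
$$\Pr(X_u>r)\le\exp\big(-a(u-1)\max\{r,r_0\}^d\big)\qquad(0\le r\le r_1).$$
Then $\sum_{u\ge1}\mathbb EX_u^2\le r_1^2+3a^{-1}r_0^{2-d}$ for $d\ge3$. For $d=2$, the same holds with $1+2\log(r_1/r_0)$ in place of 3.

*Proof.* Since $\sum_{u\ge1}e^{-y(u-1)}\le1+1/y$, the sum is at most $\int_0^{r_1}2r\big(1+a^{-1}\max\{r,r_0\}^{-d}\big)dr$. Evaluating the integral gives the claim. ∎

### A.2 Proof of Theorem 5.4(a)

Choose $T_0(d,c)$ so that all $T\ge T_0$ satisfy $t_0<T$ and
$$4\,\mathrm{Dev}(L)+c+4m_0+2(c+4)\le K.$$
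For $T<T_0$, use Lemma A.1(i).

For $T\ge T_0$, let $\mathcal G$ be the event that $W\preceq H$ and $\Delta\le2\,\mathrm{Dev}(L)$. The contexts of Stage 2 are independent of $H$, so Lemmas A.2 and A.3 give $\Pr(\mathcal G^c)\le2/T$. Both $F^*$ and $Z$ are at most $(c+32)K$, and $D\le2K$ by (4). Thus (3) gives $\mathbb E[ALG]\le(2c+69)K$. ∎

### A.3 Proof of Theorem 5.4(b)

Constants here may depend on the instance. Write $P=P_{ac}+P_{sing}$ for the Lebesgue decomposition. Take $\mathcal G$ as in A.2, and require also $H\preceq W+2\theta I$ if $P_{ac}\ne0$. Condition on a history in $\mathcal G$; all estimates are uniform over such histories. Write $g=g_{H,\hat S}$.

**Step 1: the part of $P$ that is cheap to serve.** If $W\succ0$ and $P_{ac}\neq0$, put $P'=P_{ac}$. Otherwise put $P'=0$. Let $P''=P-P'$ and $\Phi=F^*_{H,P''}$. In the first case $H\preceq(1+O(\theta))W$, and in the second $F^*=\Phi$. In both cases,
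$$F^*\le F^*_{W,P}+\Phi+O(\theta K).\tag{5}$$

We claim that $\Phi=o(K)$. Suppose first that $P''$ is singular, and fix $\zeta\in(0,1)$. Choose a compact null set that carries all but $\zeta^{d+2}$ of its mass. The volumes of the neighborhoods of this set tend to zero, so $o(K)$ balls of radius $\zeta\delta$ cover it. At most $\zeta^dK$ balls of radius $4\delta/\zeta$ cover $\mathbb B$. Using both sets of centers gives
$$\Phi\le o(K)+\big((c+32)\zeta^d+2\zeta^2\big)K,$$
and $\zeta$ is arbitrary.

If $P''$ is not singular, then $W$ has a null direction and $H\preceq W+2\theta I$. Let $r=\delta\theta^{1/(2d+4)}$. Use a grid of spacing $r/\sqrt\theta\le1$ in the null direction and spacing $r$ in the others. This gives
$$\Phi=O(\sqrt\theta\,r^{-d}+Tr^2)=O(K\theta^{1/(d+2)}).\tag{6}$$

**Step 2: sites with enough nearby mass fill quickly.** Let $\rho\in[\sqrt\theta,1]$. Call a site $s$ *light* if $P\{\|x-s\|_H\le\rho\delta\}<\rho^{-4}/T$. Let $U$ be the union of $C_\varnothing$ and the cells of light sites, and let $\mu=P(U)$.

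From step $u_1=\lceil\rho^2T\rceil$ of Stage 3 onward, the acceptance radius is at least $\rho\delta$. A site that is not light therefore has $\Pr(\tau_s>2u_1)\le e^{-1/\rho^2}\le\rho^2$. Since $2u_1\le4\rho^2T$, (4) gives $\mathbb ED\le(7\rho^2+2\mu)K$.

The expected number of Fallback calls is at most $m+2u_1+(\rho^2+\mu)T\le(7\rho^2+\mu)T$. By Lemma A.1(i), Jensen's inequality and $d/(d+2)\ge1/2$,
$$\mathbb E[2D+Z]=O\big(K(\rho+\sqrt\mu)\big).\tag{7}$$

**Step 3: bounding $P''(U)$.** Adding a minimizer of $F_{H,P''}$ to $\hat S$ shows that $F^*\le F(\hat S)+\Phi-T\int g\,dP''$. Hence $T\int g\,dP''\le\Phi+\Delta$. A point of $U$ either has $g>\rho^2\delta^2$ or lies within $H$-distance $\rho\delta$ of a light site. So
$$P''(U)\le\frac{\Phi+\Delta}{\rho^2K}+\frac{k_{\max}}{\rho^4T}.$$

**Step 4: bounding $P'(U)$.** Suppose $P'\ne0$, and let $p$ be its density. Put
$$\omega(r)=\sup_{\|h\|\le r}\int|p(x+h)-p(x)|\,dx.$$
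Translation is continuous in $L^1$, so $\omega(r)\to0$ as $r\to0$.

For $1\le A\le\sqrt L$, Markov's inequality gives $P\{g\ge A^2\delta^2\}=O(A^{-2})$. Put $r=2A\delta/\sqrt{\lambda_{\min}(W)}$. If $x\in U$ and $g(x)<A^2\delta^2$, then $B(x,r)$ contains $B(s,\rho\delta/2)$ for some light site $s$. The latter ball has mass below $\rho^{-4}/T$, because $H\preceq2I$. Therefore
$$p(x)\,\mathrm{vol}\,B(0,\rho\delta/2)\le\frac1{\rho^4T}+\int_{\|h\|\le r}|p(x+h)-p(x)|\,dh.$$
Integrating over these $x\in\mathbb B$ and adding Step 3, we get
$$\mu=O\Big(A^{-2}+(A/\rho)^d\omega(r)+\rho^{-d-4}\delta^2+\frac{\Phi+\mathrm{Dev}(L)}{\rho^2K}\Big).\tag{8}$$
The first two terms are absent if $P'=0$.

**Step 5: conclusion.** Let $\bar\mu$ and $\bar\Phi$ be the deterministic bounds just obtained for $\mu$ and $\Phi$. By (2), (3), (5) and (7),
$$\mathbb E[ALG-OPT_o]=O\big(\bar\Phi+K(\rho+\sqrt{\bar\mu}+\sqrt{\theta\log T})\big).$$
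Let $T\to\infty$, and then let $A\to\infty$ and $\rho\to0$. This gives $o(K)$.

Under the smoothness hypothesis, $\Phi$ is zero or satisfies (6). Take $A=1/\rho=T^\varepsilon$ with $\varepsilon$ small. Every term of (8) is then $O(T^{-2\varepsilon})$, and the regret is $O(KT^{-\varepsilon})$.

Finally, suppose $P'\ne0$. For a small constant $\zeta$, any $\zeta K$ balls of radius $\delta$ have total volume $O(\zeta)$, so they miss at least half the mass of $P'$. Thus $F^*_{W,P}=\Omega(K)$, and by (2) the ratio tends to one. ∎

### A.4 Proof of Theorem 5.4(c)

Constants depend only on $d,c,\sigma,b$. By part (a), we may take $T$ large.

**Step 1: optimal plans have no large holes.** For $y\in\mathcal X$ and $r\le2$, the set $y+\frac r2(\mathcal X-y)$ lies in $\mathcal X\cap B(y,r)$. Hence
$$\mathrm{vol}(\mathcal X\cap B(y,r))\ge b(r/2)^d,\qquad P(B(y,r))\ge b^2(r/2)^d.\tag{9}$$
Apply Chernoff's bound to the $O(K)$ balls of a $\delta/2$-net of $\mathcal X$, using $m\delta^d\ge\theta^{-2}$. For each $Q\in\{P,P_m,P_T\}$, with probability at least $1-1/T$,
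$$Q(B(y,\delta))\ge\kappa\delta^d\quad\text{for all }y\in\mathcal X.\tag{10}$$

Suppose (10) holds and $S$ minimizes $F_{H',Q}$, where $bI\preceq H'\preceq2I$. If some $y\in\mathcal X$ is farther than $R\delta$ from $S$, adding $y$ lowers the integral term by at least $\kappa(\min\{L,b(R-1)^2\}-2)$. For a large constant $R$ and large $T$ this exceeds $c$, a contradiction. So every point of $\mathcal X$ is within $R\delta$ of $S$.

For such sets, the truncations at $L\delta^2$ and $2R^2\delta^2$ are both inactive on $\mathcal X$. We may therefore apply Lemma A.3 with $\Lambda=2R^2$ to the empirical and population minimizers. This shows that (2) holds with $\mathrm{Dev}(2R^2)$ in place of $\mathrm{Dev}(L)$.

Together with Lemma A.2, it also gives an event $\mathcal G$ of probability $1-O(1/T)$ on which $W\preceq H$, the sites are $R\delta$-dense in $\mathcal X$, and
$$P(C_\varnothing)=0,\qquad\Delta\le2\,\mathrm{Dev}(2R^2),\qquad F^*\le F^*_{W,P}+O(\theta K).$$
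Condition on a history in $\mathcal G$.

**Step 2: displacement.** Every site lies in $\mathcal X$. Call $B(s,\sqrt\theta\delta/2)$ the *core* of $s$. A Stage 3 arrival in the core fills $s$ if it is still unfilled. By (9), the core has mass at least $\kappa\theta^{d/2}\delta^d$. So $\mathbb E\tau_s/T=O(\delta^2\theta^{-d/2})=O(\theta)$ by (1). Now (4) gives $\mathbb ED=O(\theta K)$.

**Step 3: reuse by Fallback in Stage 3.** If Fallback is called in round $t_0+u$, let $X_u$ be the Euclidean distance from the context to the library. Otherwise let $X_u=0$. We claim that
$$\Pr(X_u>r)\le\exp\big(-\kappa\theta^{d/2}(u-1)\max\{r,\delta\}^d\big)\qquad(r\ge0).\tag{11}$$
This is trivial for $r>2$. For $r\le2$, condition on $x=x_{t_0+u}\in\mathcal X$, and put $R'=2(R+1+\sqrt{2/b})$.

Suppose $r\le R'\delta$. The event requires the site of $x$ to be unfilled. The previous $u-1$ contexts then all missed its core, which gives (11).

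Suppose $r>R'\delta$. Take a maximal subset of the sites with pairwise distances above $\delta$. It is $(R+1)\delta$-dense in $\mathcal X$, and its cores are disjoint. By (9) applied to $B(x,r/2)$, at least $\kappa(r/\delta)^d$ of its sites lie within $r/2+(R+1)\delta$ of $x$. A key is within Euclidean distance $\sqrt{2/b}\,\delta$ of any site it fills. So an earlier arrival in any of these cores implies $X_u\le r$. The cores have total mass at least $\kappa\theta^{d/2}r^d$, which proves (11).

For $d\ge3$, Lemma A.5 and (1) give
$$\sum_u\mathbb EX_u^2=O(1+K\delta^2\theta^{-d/2})=O(\theta K).$$
For $d=2$ we have $\theta=\sqrt\delta$, so the extra logarithm is absorbed and the bound $O(\theta K)$ still holds.

**Step 4: creation by Fallback.** The calls in Stage 2 and in the first $m$ steps of Stage 3 cost $O(m^{d/(d+2)})=O(\theta K)$ in total.

At a step $u>m$, at most $2u$ calls have been made. A creation by Fallback therefore requires $X_u>4(2u)^{-1/(d+2)}$. By (11), this has probability at most $\exp(-\kappa\theta^{d/2}m^{2/(d+2)})$. The quantity $\theta^{d/2}m^{2/(d+2)}$ is at least $\theta^{2/d-1}$ for $d\ge3$, and at least $1/\delta$ for $d=2$. Both are positive powers of $T$, so these creations have expected cost $o(1)$.

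Thus $\mathbb EZ=O(\theta K)$, and (3) yields
$$\mathbb E[ALG-OPT_o]=O\Big(\theta K+K\sqrt{K\log T/m}\Big).$$
For $d\ge5$, we have $\theta=\delta^{4/(d+2)}$ and $\sqrt{K/m}\le\delta^{1-2/d}$. Since $1-2/d>4/(d+2)$, the bound is $O(\theta K)$. For $d\le4$, we have $\theta=\delta^{2d/(3d+2)}$, and (1) gives $O(\theta K\sqrt{\log T})$. ∎

### A.5 Proof of Theorem 5.5(a)

**The instance.** Put
$$\beta=\frac1{2000},\quad\kappa=\min\Big\{\frac{\beta^2}3,\frac\beta{192c}\Big\},\quad M=\lfloor\kappa K\rfloor,\quad\ell=\frac{M^{-1/d}}8,\quad w=\frac{3cM}{\beta T}.$$
For $T\ge\kappa^{-2}$, we have $M\ge\max\{1,\kappa K/2\}$, $M/T\le\beta$ and $w\le\min\{\beta c,\ell^2\}$. Let $W=(w/\ell^2)I$.

By comparing volumes, $B(0,1/2)$ contains $M$ points at pairwise distance at least $4\ell$. Complete each such point $a_0$ to an equilateral triangle $a_0a_1a_2$ of side $\ell$, and let $z$ be the midpoint of $a_1a_2$. Each group of four points has mass $1/M$. The points $a_1,a_2$ have mass $\beta/(2M)$ each, $z$ has mass $1/T$, and $a_0$ has the rest.

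**Online cost.** Let $h_t(x)=\min\{w,\min_{y\in S_t}\|x-y\|_W^2\}$. Round $t$ costs at least $h_t(x_t)$, plus $c-w$ if it adds a key. There are at most $4M$ keys, so
$$\mathbb E[ALG]\ge\mathbb E\Big[c|S_{T+1}|+\sum_t\int h_t\,dP\Big]-4\beta cM.$$
Consider one group's share of the bracket. The point $a_0$ contributes at least $c$: either it is created, or it contributes at least $\frac T{2M}\cdot\frac{3w}4\ge c$.

Let $\tau$ be the first round in which $a_1$, $a_2$ or $z$ is created, with $\tau=T$ if there is none. Put $s=\tau/T$. Through round $\tau$, the points $a_1,a_2$ contribute $3cs$ in mismatch. Allowing for a second creation, the three points together contribute at least:

- $3c$, if none is created;
- $c\,(1+3s+\min\{1,\frac32(1-s)\})$, if $a_1$ or $a_2$ is created first;
- $c\,(1+3s+\min\{1,\frac34(1-s)\})$, if $z$ is created first.

Each of these is at least $c\,(2+s-\frac14\mathbf 1\{x_\tau=z\})$. By Wald's identity, $\Pr(x_\tau=z)\le\mathbb E\sum_{t\le\tau}\mathbf 1\{x_t=z\}=\mathbb Es$. Hence $\mathbb E[ALG]\ge(3-4\beta)cM$.

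**Hindsight cost.** In each group, create the first arrival and the first copy of $a_0$. This costs at most $(1+2\beta)c$ in expectation. Every later arrival in the group can then be served for at most $w$, so the copies of $z$ cost at most $w\le\beta c$ in expectation.

Let $E$ be the event that $z$ arrives by time $T/18$. It has probability at least $1/20$. Off $E$, create $a_1$ and $a_2$ when they first arrive, for at most $2c$. On $E$, create the first copy of $z$. Since $\Pr(E,\ x_t\in\{a_1,a_2\})\le\Pr(E)\beta/M$, this branch contributes at most
$$\Pr(E)\Big(c+3c\Big(\frac14+\frac34\cdot\frac1{18}\Big)\Big)=\frac{15}8\,c\Pr(E).$$
So $\mathbb E[OPT_h]\le(3+3\beta-\frac1{160})cM$, and $REG\ge cM/400$. ∎

### A.6 Proof of Theorem 5.5(b)

Put $q=(d+2)/2$. Since $1<1+1/q<2$, we have $\Gamma(1+1/q)<1$. Fix $\xi\in(0,1/10]$ with
$$1-7\xi>\Gamma(1+1/q).$$
Let $c_0=4\xi^2$, and let $\beta\in(0,\xi]$ be sufficiently small in terms of $d$ and $\xi$.

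**The instance.** Let $k$ be the largest even integer with $\lambda:=cdk^{d+2}/(c_0T)\le1$. Then $\lambda\ge2^{-d-2}$. Put $M=k^d$ and $n=T/M$, so that $M\asymp K$ and $n\asymp k^2\asymp T^{2/(d+2)}$.

Divide $[0,k]^d$ into $M$ unit cubes, and let $z(x)$ be the center of the cube containing $x$. Along the first coordinate direction $\mathbf e$, the cubes are alternately *split* cubes and *anchor* cubes, starting with a split cube.

To draw $x$, choose a cube uniformly, with center $z$. With probability $\beta$, draw $x$ uniformly in the cube. Otherwise draw an atom: the *anchor* $z$ in an anchor cube, or $z\pm\xi\mathbf e$ with a fair sign in a split cube.

The actual context is $x/(k\sqrt d)$, and $W=\lambda I$. This instance is $b$-regular for $b=\min\{\beta,d^{-d/2},2^{-d-2}\}$. We work in the coordinates $x$ and measure cost in units of $c/c_0$. Creation then costs $c_0$, and reusing $y$ costs $\|x-y\|^2/n$.

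Define
$$V=\Big(\frac q{\beta n\,\mathrm{vol}(\mathbb B)}\Big)^{1/q}\asymp T^{-4/(d+2)^2}.$$
For large $T$ we have $V<\xi^2$, so the center $z$ of every split cube satisfies
$$\mathbb E\big(V-\|x-z\|^2\big)_+=\frac{\beta\,\mathrm{vol}(\mathbb B)V^q}{qM}=\frac1T.\tag{12}$$

**Step 1: a dual certificate.** Away from the atoms, let $\psi(x)$ be the distance from $x$ to the boundary of its cube. On the atoms let $\psi=a$, where $a$ is chosen so that $\mathbb E\psi=c_0$. For small $\beta$, we have $3\xi^2\le a\le5\xi^2$. Put
$$\alpha(x)=\|x-z(x)\|^2+\psi(x)\le d,\qquad\pi(y)=M\,\mathbb E\big(\alpha(x)-\|x-y\|^2\big)_+,$$
$$F_0=M\,\mathbb E\alpha=Mc_0+M\,\mathbb E\|x-z(x)\|^2.$$

**Lemma A.6.** Every $y\in[0,k]^d$ satisfies $c_0-\pi(y)\ge(1-\xi)\min\{\|y-z(y)\|^2,\xi^2\}$.

*Proof.* Write $y=z+u$, where $z$ is the center of its cube $Q$.

On atoms $\alpha\le6\xi^2$. Atoms of other cubes are at distance at least $1/2-\xi$ from $y$, so they contribute nothing to $\pi(y)$. The atoms $z\pm v$ of $Q$, where $v\in\{0,\xi\mathbf e\}$, contribute
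$$\frac{1-\beta}2\sum_\pm\big(a+\|v\|^2-\|u\mp v\|^2\big)_+\le(1-\beta)\big(a-\min\{\|u\|^2,\xi^2\}\big).$$
Indeed, the average of the two terms is $a-\|u\|^2$ if both are positive. Otherwise it is at most $(a+\xi^2)/2\le a-\xi^2$.

For the uniform part, only points with $\|x-z\|\le2\sqrt d$ contribute. Let $\chi(x)=\alpha(x)-\|x-z\|^2$. On $Q$ we have $\chi=\psi$. Outside $Q$, comparing coordinates gives $\|x-z\|^2-\|x-z(x)\|^2\ge2\psi(x)$, so $\chi\le-\psi$. With $e(x)=2\langle x-z,u\rangle$, almost everywhere
$$\big(\alpha(x)-\|x-y\|^2\big)_+\le(\chi+e)_+\le(\chi+e)\mathbf 1_Q+|e|\,\mathbf 1\{\psi\le|e|\}.$$
By symmetry, $\int_Qe=0$. Within $B(z,2\sqrt d)$ we have $|e|\le4\sqrt d\|u\|$, and the set $\{\psi\le r\}$ has volume $O_d(r)$. The uniform part therefore contributes at most $\beta\int_Q\psi+O_d(\beta\|u\|^2)$.

Finally, $c_0=(1-\beta)a+\beta\int_Q\psi$ and $\|u\|^2\le\frac d{4\xi^2}\min\{\|u\|^2,\xi^2\}$. Taking $\beta$ small proves the lemma. ∎

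**Step 2: the online cost.** We show that
$$\mathbb E[ALG]\ge F_0+\tfrac12MV\big(1-7\xi-o(1)\big).\tag{13}$$
Since $F_0\le dM$, we may assume $\mathbb E|S_{T+1}|\le(d+1)M/c_0$; otherwise the creation cost alone gives (13).

Let $h_t(x)=\min\{d,\min_{y\in S_t}\|x-y\|^2\}$. Round $t$ costs at least $h_t(x_t)/n$, plus $c_0-d/n$ if it adds a key. Also,
$$h_t(x)\ge\alpha(x)-\sum_{y\in S_t}\big(\alpha(x)-\|x-y\|^2\big)_++\big(h_t(x)-\alpha(x)\big)_+.$$
Take expectations given the past, sum over $t$, and use $S_t\subseteq S_{T+1}$. This gives
$$\mathbb E[ALG]\ge F_0+\mathbb E\Big[\sum_{y\in S_{T+1}}(c_0-\pi(y))+\frac MT\sum_t\int(h_t-\alpha)_+\,dP\Big]-O(M/n).\tag{14}$$
The error term is $o(MV)$, and every summand in the bracket is nonnegative.

We distribute the bracket among the cubes. Each cube receives its own part of the integral. Call a key $y$ *stray* if $\|y-z(y)\|\ge\xi$. A stray key divides $c_0-\pi(y)$ equally among the at most $3^d$ cubes that equal or touch its own. Any other key gives this amount to its own cube.

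Fix a split cube $Q$ with center $z$. Let $\tau$ be the first round in which a key is created in $Q$ or a stray key is created in a cube touching $Q$. Put $\tau=T$ if there is no such round.

For $t\le\tau$, every key of $S_t$ is at distance at least $1-2\xi$ from the atoms of $Q$. In each of these rounds, $Q$ receives at least
$$\frac{1-\beta}T\big((1-2\xi)^2-6\xi^2\big)\ge\frac{1-6\xi}T.$$
There are three cases at time $\tau$.

- If a key that is not stray triggers $\tau$, then $Q$ also receives at least $(1-\xi)\|x_\tau-z\|^2$.
- If a stray key triggers $\tau$, then $Q$ also receives at least $(1-\xi)\xi^23^{-d}$, which exceeds $V$ for large $T$.
- If nothing triggers $\tau$, then $Q$ has received at least $1-6\xi\ge(1-7\xi)(1+V)$.

In every case, $Q$ receives at least $1-7\xi$ times
$$\frac\tau T+\min\{V,\|x_\tau-z\|^2\}\ \ge\ V+\frac\tau T-\sum_{t\le\tau}\big(V-\|x_t-z\|^2\big)_+.$$
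The event $\{t\le\tau\}$ is determined before $x_t$ is drawn. By (12), the right side therefore has expectation $V$. Summing over the $M/2$ split cubes in (14) proves (13).

**Step 3: the hindsight cost.** Create $x_1$ and the first copy of every anchor. For each split cube $Q$ with center $z$, let
$$Y=\min_{t\le T}\big(t/T+\|x_t-z\|^2\big),$$
and let $t^*$ be the first minimizer. If $Y\le\xi^2/2$, create $x_{t^*}$.

Give each context a *designated key*. In an anchor cube, it is the anchor. In a split cube, it is $x_{t^*}$ from the round of its creation onward, and the neighboring anchor $z+\mathbf e$ otherwise.

If the designated anchor has not yet arrived, use the nearest key instead, and let $X_t$ be its distance. In all other rounds put $X_t=0$. Given $x_t$, the event $X_t>r$ requires the first $t-1$ contexts to miss at least $\kappa\max\{r,1\}^d$ specified anchors. Each anchor has mass $(1-\beta)/M$. By Lemma A.5, these substitutions have expected cost
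$$O\big((k^2+M\log k)/n\big)=o(MV).$$

Creation costs at most $(M+1)c_0$, and $c_0=o(MV)$. Serving every context from the center of its cube would have expected cost $F_0-Mc_0$. It remains to bound the excess caused by the designated keys in a split cube $Q$.

Condition on $(t^*,x_{t^*})$ with $Y\le\xi^2/2$. The other contexts are then independent, and each is conditioned to avoid a possibly empty ball centered at $z$ inside $Q$. So each falls in $Q$ with probability at most $1/M$, and has mean $z$ given that it does.

Using a key $y$ in place of $z$ therefore has expected excess at most $\|y-z\|^2/T$ per round. This is $1/T$ before $t^*$ and $\|x_{t^*}-z\|^2/T$ after it. Round $t^*$ has nonpositive excess. The total is at most $Y$. Conditional on $Y>\xi^2/2$, the same argument bounds the total by 1.

For $0\le y\le\xi^2/2$, comparing a sum with an integral gives
$$\Pr(Y>y)\le\exp\Big(-\frac{\beta\,\mathrm{vol}(\mathbb B)}M\sum_{t\le T}(y-t/T)_+^{d/2}\Big)\le\exp\Big(-\frac{(y-1/T)_+^q}{V^q}\Big).$$
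The expected excess in $Q$ is therefore at most
$$\frac1T+V\,\Gamma(1+1/q)+\Pr(Y>\xi^2/2)=V\big(\Gamma(1+1/q)+o(1)\big).$$
Hence
$$\mathbb E[OPT_h]\le F_0+\tfrac12MV\big(\Gamma(1+1/q)+o(1)\big).$$
Subtract this from (13) and restore the unit of cost. By the choice of $\xi$,
$$REG\ge\frac c{2c_0}MV\big(1-7\xi-\Gamma(1+1/q)-o(1)\big)=\Omega\Big(T^{\frac d{d+2}-\frac4{(d+2)^2}}\Big).\qquad∎$$
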